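\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Short Proof of Uniform Consistency of Extremal Depth in the Absence of Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the uniform consistency result of Narisetty and Nair (2016) for the extremal depth (ED) of random continuous functions. The proof traps ED between two values of a univariate distribution function and makes no use of the crossings of sample curves. We keep the original condition that two distinct random curves almost surely have different minimal depths, and show that: a) if the marginal distributions are continuous, as the original argument requires, no further condition is needed; b) for arbitrary marginals, the original Glivenko--Cantelli condition over convex sets suffices, provided no single curve has positive probability; and c) without that proviso, the limiting error is at most the largest probability of a single curve. An example attains this bound, so the proviso cannot be dropped.

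\medskip
\noindent\emph{Keywords:} data depth, functional data, infimal depth, uniform consistency, central regions
\end{abstract}

\section{Introduction}

A depth function orders observations from the center outward, and so provides ranks for data that have no natural order. Liu and Singh (1993) ranked a multivariate point by the probability that a random point is no deeper, and Zuo and He (2006) developed limit theory for sums of such ranks. For functional data, Mosler and Polyakova (2012) introduced infimal depths, which score a curve by its smallest pointwise depth. Gijbels and Nagy (2015) gave counterexamples and sufficient conditions for their consistency.

Sample infimal depths have many ties. The extremal depth (ED) of Narisetty and Nair (2016), and the independently proposed rank length ordering of Myllym\"aki et al.\ (2017), break them according to the time a curve spends at each depth level. See Nagy et al.\ (2024) for this view of ED and its consequences for boxplots.

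The main asymptotic result of Narisetty and Nair (2016), henceforth NN, is their Proposition~2: sample ED converges to population ED uniformly over $C[0,1]$. Its conditions concern ties, the number of crossings of sample curves, the variation of the marginals in time, and convergence of empirical measures over convex sets. Their proof, the only one we know of, also uses continuity of the marginal distributions. It compares the sample and population orderings by means of a random grid of crossing points, an exponential inequality on that grid, a passage from the grid to the interval, the Borel--Cantelli lemma, and an interchange of limits.

We replace these steps by one finite-sample inequality. Under NN's condition on ties, it has the following consequences.
\begin{itemize}
\item For continuous marginals, ED is uniformly consistent, and all the other conditions of NN can be removed.
\item For arbitrary marginals, ED is uniformly consistent if the convex-set condition holds and no single curve has positive probability.
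\item If the convex-set condition holds and some curves have positive probability, the limiting error is at most the largest such probability, and it can equal this value.
\end{itemize}
Thus we obtain NN's result for every atomless distribution satisfying their conditions. Their statement does not explicitly exclude atoms, and it is false if read as allowing them.

Several ingredients are borrowed. The minimal depth, and the idea of estimating it uniformly, appear in NN's proof. Our bounds \eqref{trap} are the counterpart for general distributions of the $p$-value interval of Myllym\"aki et al.\ (2017). That a uniform error $\varepsilon$ can only reorder depths within $2\varepsilon$ of each other is used by Zuo and He (2006, proof of Lemma~1). Our Lemma~\ref{ulln} is a standard type of uniform law, close to the subject of Gijbels and Nagy (2015), and we prove it by the compactness argument of Wald (1949). Our contribution is to combine these ideas so that the tie-breaking rule never has to be analyzed. The only limit theorems used in the consistency proof are the strong law of large numbers and the Glivenko--Cantelli theorem on the real line.

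Section~\ref{sec-ed} recalls ED and bounds it through the minimal depth. Section~\ref{sec-conv} states the convergence result and examines its conditions. Section~\ref{sec-central} applies the same bounds to central regions. The remaining proofs are in the Appendix.

\section{Extremal Depth}\label{sec-ed}

\subsection{Definition}

Let $\QQ$ be a Borel probability measure on $C[0,1]$, and write $\QQ s=\int s\,d\QQ$. Put $s_{t,u}(x)=\sgn(x(t)-u)$, with $\sgn 0=0$. The pointwise depth and the depth distribution of $f\in C[0,1]$ are
\begin{equation}\label{pointwise}
D_f(t,\QQ)=1-|\QQ s_{t,f(t)}|,\qquad
\Phi_f(r,\QQ)=\int_0^1\mathbf 1\{D_f(t,\QQ)\le r\}\,dt .
\end{equation}
If $\Phi_f$ and $\Phi_g$ are not identical, let $r^*$ be the infimum of the points where they differ. We write $f\prec_\QQ g$, and call $f$ more extreme than $g$, when $\Phi_f>\Phi_g$ on some interval $(r^*,r^*+\delta)$ with $\delta>0$. At most one of $f\prec_\QQ g$ and $g\prec_\QQ f$ holds. If neither does, the curves are tied. The extremal depth is
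\begin{equation}\label{ed}
ED(f,\QQ)=1-\QQ\{x: f\prec_\QQ x\}.
\end{equation}
These are NN's definitions, and an empirical measure $\QQ$ gives their sample ED.

\subsection{Bounds from the Minimal Depth}

The minimal depth of $f$ is
\[
d(f,\QQ)=\inf\{r\in[0,1]:\Phi_f(r,\QQ)>0\}=\essinf_{t\in[0,1]}D_f(t,\QQ).
\]
Suppose that $d(f,\QQ)<d(g,\QQ)$. Both depth distributions vanish to the left of $d(f,\QQ)$, and $\Phi_f>0=\Phi_g$ strictly between $d(f,\QQ)$ and $d(g,\QQ)$. Hence $f\prec_\QQ g$. It follows from \eqref{ed} that, for every $\QQ$ and $f$,
\begin{equation}\label{trap}
\QQ\{x:d(x,\QQ)<d(f,\QQ)\}\ \le\ ED(f,\QQ)\ \le\ \QQ\{x:d(x,\QQ)\le d(f,\QQ)\}.
\end{equation}
We use no other property of ED.

The map $d(\cdot,\QQ)$ is Borel by Fubini's theorem. Since \eqref{trap} comes from inclusions of sets, it holds whether \eqref{ed} is read with inner or outer probability. Below, ``almost surely'' means outside a null set, so suprema need not be measurable.

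\section{Convergence of Sample ED}\label{sec-conv}

\subsection{Conditions and Main Result}

Let $X,X',X_1,X_2,\dots$ be independent with distribution $\PP$ on $C[0,1]$, and let $\PP_n$ be the empirical measure of $X_1,\dots,X_n$. Write $F_t$ for the distribution function of $X(t)$, and set
\[
d_f=d(f,\PP),\qquad
\Delta_n=\sup_{f\in C[0,1]}|ED(f,\PP_n)-ED(f,\PP)|.
\]
We consider three conditions.
\begin{itemize}
\item[(T)] \emph{No ties between distinct curves:} $\Pr[d_X=d_{X'},\,X\ne X']=0$.
\item[(GC)] \emph{Convex sets:} $\sup_A|\PP_n(A)-\PP(A)|\to0$ almost surely, where $A$ ranges over the convex Borel subsets of $C[0,1]$.
\item[(M)] \emph{Continuous marginals:} $\Pr[X(t)=u]=0$ for all $t\in[0,1]$ and $u\in\mathbb R$.
\end{itemize}
NN assume (T) as their Condition~1(b) and (GC) as part of their Condition~3. They also assume that $d_X>0$ almost surely, that the number of crossings among $n$ sample curves grows subexponentially, and that $F_t(u)$ is uniformly continuous in $t$, locally uniformly in $u$. We need none of these last three assumptions. Condition (M) is not in their list, but their proof uses it through the formula $D_f(t,\PP)=1-|1-2F_t(f(t))|$ and the continuity of $F_t(\cdot)$.

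\begin{prop}\label{main}
Suppose that either {\rm(GC)} or {\rm(M)} holds. Then, almost surely,
\[
\limsup_{n\to\infty}\Delta_n\ \le\ a:=\sup_r\Pr[d_X=r].
\]
If {\rm(T)} also holds, then $a=\sup_x\PP\{x\}$. In particular, $\Delta_n\to0$ almost surely in each of the following cases:
\begin{itemize}
\item[\rm(i)] {\rm(T)} and {\rm(M)} hold;
\item[\rm(ii)] {\rm(T)} and {\rm(GC)} hold, and $\PP$ has no atoms.
\end{itemize}
\end{prop}

Case (ii) contains NN's result for all atomless $\PP$. The proof applies \eqref{trap} once to $\PP_n$ and once to $\PP$. It needs the convergence to zero of
\[
\varepsilon_n=\sup_{t\in[0,1],\,u\in\mathbb R}|\PP_ns_{t,u}-\PP s_{t,u}|,
\]
which is immediate under (GC). The next lemma serves only to remove that assumption.

\begin{lem}\label{ulln}
Under {\rm(M)}, $\varepsilon_n\to0$ almost surely.
\end{lem}

\subsection{The Role of Atoms}

Let $\PP$ give mass $1/3$ to the constant function $0$ and mass $2/3$ to the constant function $1$. Their pointwise depths are $1/3$ and $2/3$, so $d_X>0$ and (T) holds. Sample curves never cross, $F_t$ does not depend on $t$, and (GC) holds because the support is finite. All the conditions listed by NN are therefore met.

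The function $h\equiv1/2$ has pointwise depth $2/3$. It is tied with the function $1$, so $ED(h,\PP)=1$. Let $p_n=\PP_n\{0\}$. When $0<p_n<1/3$, the sample pointwise depths of $0$, $h$ and $1$ are
\[
p_n\ <\ 2p_n\ <\ 1-p_n ,
\]
and hence $ED(h,\PP_n)=p_n<1/3$. Almost surely this happens infinitely often, because $p_n\to1/3$ and the mean-zero random walk $n(p_n-1/3)$ changes sign infinitely often. Together with Proposition~\ref{main}, this gives $\limsup_n\Delta_n=2/3=a$. Convergence in probability fails too, since $\Pr[0<p_n<1/3]\to1/2$.

One could instead count two identical sample curves as crossing infinitely often. On that reading NN's crossing condition itself excludes atoms, and case (ii) contains their statement exactly as printed.

\subsection{The Role of the Convex-Set Condition}

The convex hull of $X_1,\dots,X_n$ has $\PP_n$-measure one. Consequently (GC) fails whenever $\PP$ gives mass zero to every finite-dimensional subspace, and case (i) is a real extension.

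For example, take the baseline model of NN's simulations, $X(t)=4t+Z(t)$, where $Z$ is a centered continuous Gaussian process with covariance $e^{-|t-s|}$. Its values at any $k+1$ distinct times have a joint density. Thus every $k$-dimensional subspace is null, and (GC) fails. However, (M) holds, and
\[
d_X=2\{1-\Psi(\textstyle\max_t|Z(t)|)\},
\]
where $\Psi$ is the standard normal distribution function. The process $W(t)=Z(t)-e^{-t}Z(0)$ is independent of $Z(0)$. Given $W$, both $\max_tZ(t)$ and $\min_tZ(t)$ are strictly increasing functions of $Z(0)$, so neither has atoms. Then $d_X$ has none, (T) holds, and case (i) applies.

\section{Central Regions}\label{sec-central}

Let $G$ be the distribution function of $d_X$. Under (T) and (M) we have $a=0$, so $G$ is continuous and \eqref{trap} becomes
\begin{equation}\label{identity}
ED(f,\PP)=G(d_f)\qquad\text{for every } f\in C[0,1].
\end{equation}
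This identity also accounts for the coverage and shape of ED central regions. For $\alpha\in(0,1)$, let $f_L$ and $f_U$ be the pointwise infimum and supremum of $\{f\in C[0,1]:ED(f,\PP)>\alpha\}$. Let $q_\beta(t)$ be the smallest $\beta$-quantile of $F_t$. The ED region and the pointwise quantile band are
\[
C_{1-\alpha}=\{f\in C[0,1]:f_L\le f\le f_U\},\qquad
Q_{1-\gamma}=\{f\in C[0,1]:q_{\gamma/2}\le f\le q_{1-\gamma/2}\}.
\]

\begin{cor}\label{central}
Assume {\rm(T)} and {\rm(M)}. Let $\alpha\in(0,1)$ and $\gamma=\max\{r:G(r)=\alpha\}$. Then $\PP(C_{1-\alpha})=1-\alpha$, and $C_{1-\alpha}$ and $Q_{1-\gamma}$ differ by a $\PP$-null set.
\end{cor}

This is a counterpart, under (T) and (M), of NN's Propositions~4 and~5. The general link between infimal depths and bands is studied by Nagy et al.\ (2024).

\section{Concluding Remarks}

Since the argument uses only \eqref{trap}, Proposition~\ref{main} holds for every rule that breaks ties in the minimal depth, even one that changes with the sample. Such rules can differ considerably in small samples, but under (T) and (M) they share the limit \eqref{identity}. The proof is also quantitative: if $G$ is Lipschitz with constant $L$, the last term of inequality \eqref{key} below is at most $4L\varepsilon_n$.

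\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Gijbels, I. and Nagy, S. (2015). Consistency of non-integrated depths for functional data. \emph{Journal of Multivariate Analysis}, 140, 259--282.
\item Liu, R. Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. \emph{Journal of the American Statistical Association}, 88, 252--260.
\item Mosler, K. and Polyakova, Y. (2012). General notions of depth for functional data. arXiv:1208.1981.
\item Myllym\"aki, M., Mrkvi\v{c}ka, T., Grabarnik, P., Seijo, H. and Hahn, U. (2017). Global envelope tests for spatial processes. \emph{Journal of the Royal Statistical Society, Series B}, 79, 381--404.
\item Nagy, S., Mrkvi\v{c}ka, T. and El\'ias, A. (2024). Which depth to use to construct functional boxplots? arXiv:2409.18603.
\item Narisetty, N. N. and Nair, V. N. (2016). Extremal depth for functional data and applications. \emph{Journal of the American Statistical Association}, 111, 1705--1714. Results and conditions are cited as in arXiv:1511.00128.
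\item Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics}, 20, 595--601.
\item Zuo, Y. and He, X. (2006). On the limiting distributions of multivariate depth-based rank sum statistics and related tests. \emph{Annals of Statistics}, 34, 2879--2896.
\end{list}

\section*{Appendix}

\subsubsection*{Proof of Proposition \ref{main}:}

By \eqref{pointwise}, $|D_f(t,\PP_n)-D_f(t,\PP)|\le\varepsilon_n$ for all $f$ and $t$. Taking essential infima gives $|d(f,\PP_n)-d_f|\le\varepsilon_n$ for all $f$. Hence \eqref{trap} yields, both for $\QQ=\PP_n$ and for $\QQ=\PP$,
\[
\QQ\{x:d_x<d_f-2\varepsilon_n\}\ \le\ ED(f,\QQ)\ \le\ \QQ\{x:d_x\le d_f+2\varepsilon_n\}.
\]
The real variables $d_{X_1},\dots,d_{X_n}$ are i.i.d.\ with distribution function $G$. Let $G_n$ be their empirical distribution function. Changing $\QQ$ from $\PP$ to $\PP_n$ moves each of the two bounds by at most $\|G_n-G\|_\infty$. Therefore
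\begin{equation}\label{key}
\Delta_n\le\|G_n-G\|_\infty+\omega(2\varepsilon_n),
\qquad\text{where }\ \omega(\varepsilon)=\sup_r\PP\{x:|d_x-r|\le\varepsilon\}.
\end{equation}

The first term tends to zero almost surely by the classical Glivenko--Cantelli theorem. So does $\varepsilon_n$: under (GC) because $s_{t,u}$ is the difference of the indicators of the convex sets $\{x:x(t)>u\}$ and $\{x:x(t)<u\}$, and under (M) by Lemma~\ref{ulln}. Finally, $\omega(\varepsilon)\downarrow\omega(0)=a$ as $\varepsilon\downarrow0$. Indeed, if intervals with lengths tending to zero each contain $d_X$ with probability at least $b>0$, their centers accumulate at some $r\in[0,1]$. Every neighborhood of $r$ then has probability at least $b$, so $a\ge b$. Thus \eqref{key} gives $\limsup_n\Delta_n\le a$ almost surely.

Now assume (T), fix $r$, and let $p=\Pr[d_X=r]$. By independence,
\[
p^2=\Pr[d_X=d_{X'}=r]=\Pr[d_X=r,\ X'=X]\le p\,\sup_x\PP\{x\}.
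\]
So $a\le\sup_x\PP\{x\}$, and equality holds because $\PP\{x\}\le\Pr[d_X=d_x]$. This proves case (ii). Case (i) follows since (M) gives $\PP\{x\}\le\Pr[X(0)=x(0)]=0$. \qed

\subsubsection*{Proof of Lemma \ref{ulln}:}

Extend $s_z$, $z=(t,u)$, to the compact space $K=[0,1]\times[-\infty,\infty]$ by $s_{t,\pm\infty}=\mp1$. For open $V\subset K$, let $A(V)$ be the open set of curves whose graphs meet $V$. If $V$ is connected and $x\notin A(V)$, then $z\mapsto s_z(x)$ is locally constant on $V$, hence constant. For connected $V$, therefore,
\[
|s_w-s_z|\le2\cdot\mathbf 1_{A(V)}\qquad\text{for all }w,z\in V .
\]
Graphs are closed in $K$. So as $V$ decreases through a countable base of rectangular neighborhoods of $z=(t,u)$, the sets $A(V)$ decrease to $\{x:x(t)=u\}$. This set is null by (M), and empty if $u$ is infinite.

Fix $\eta>0$. By compactness, $K$ is covered by finitely many nonempty relatively open rectangles $V_1,\dots,V_m$ with $\PP(A(V_j))<\eta$. Choosing $z_j\in V_j$, we get
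\[
\varepsilon_n\le\max_{j\le m}\Big\{|\PP_ns_{z_j}-\PP s_{z_j}|+2\PP_n(A(V_j))+2\PP(A(V_j))\Big\}.
\]
The strong law of large numbers gives $\limsup_n\varepsilon_n\le4\eta$ almost surely. Let $\eta\downarrow0$ along a sequence. \qed

\subsubsection*{Proof of Corollary \ref{central}:}

Since $G$ is continuous with $G(0)=0$ and $G(1)=1$, the number $\gamma$ exists and lies in $(0,1)$. By \eqref{identity}, $ED(f,\PP)>\alpha$ if and only if $d_f>\gamma$, and the set of such $f$ has probability $1-\alpha>0$. By (M) and dominated convergence, $t\mapsto F_t(f(t))$ is continuous, so
\[
d_f=\min_{t\in[0,1]}\,2\min\{F_t(f(t)),\,1-F_t(f(t))\}.
\]
Thus $d_f\ge\gamma$ if and only if, for every $t$, $f(t)$ lies in the compact interval $J_t=\{u:\gamma/2\le F_t(u)\le1-\gamma/2\}$. This interval therefore contains $f_L(t)$ and $f_U(t)$. It also contains $q_{\gamma/2}(t)$ and $q_{1-\gamma/2}(t)$, because $F_t(q_\beta(t))=\beta$. Hence both bands lie in $\{f:d_f\ge\gamma\}$. Both contain $\{f:d_f>\gamma\}$, the first by its definition and the second by monotonicity of $F_t$. These inner and outer sets each have probability $1-G(\gamma)=1-\alpha$, which proves both assertions. \qed

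\end{document}
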